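\documentclass{article}

\usepackage{fullpage}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}

\title{A Short Proof of Consistency for\\ Bayesian Ensembles of Probabilistic Regression Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
P-BART is a Bayesian sum of regression trees whose leaves are smoothed by a fixed kernel. The main theorem of Alkhoury, Clausel, Devijver, Gaussier and Seiller states that its posterior contracts around a Sobolev regression function at a rate given by a power of $\log\log n$. In this paper, we give a short, self-contained proof based on one linear equation and one chi-square test. It covers both ordinary and fractional posteriors and improves the rate to a power of $\log n$. We also show that two conditions missing from the printed statement, on the design and on the split locations, cannot be dropped.
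\end{abstract}

\section{Introduction}

A regression tree predicts with a step function, which is a poor match for a smooth signal. Probabilistic regression (PR) trees \citep{prtree} address this by convolving the indicator of each leaf with a probability density. Using them as the terms of Bayesian additive regression trees \citep{bart} gives the P-BART model of \citet{source}.

On the theoretical side, contraction rates are known for Bayesian ensembles of standard trees \citep{rockova} and of soft trees \citep{linero}. The corresponding result for P-BART is Theorem~4 of \cite{source}, and we know of no proof other than the one given there. That proof builds on the analysis in \cite{prtree} to approximate the regression function by one deep tree. It then decomposes this tree into many trees, controls perturbations of general rectangles, and bounds the prior mass from below. It concludes with the contraction theorem of \citet{bpy}, which concerns fractional posteriors. The usual route to the ordinary posterior further requires a sieve and a bound on its covering number \citep{ggv,linero}.

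In this paper, we give a direct proof in three steps. First, we undo the smoothing by solving a linear equation on the unit cube. Second, we discretize the solution as a combination of orthants. An orthant is a leaf of a tree of depth $p$, and moving its split locations only translates it, so the prior mass is easy to bound. Third, we observe that the residual sum of squares tests the truth against all distant functions at once. No tree decomposition, sieve, covering number or general contraction theorem is needed.

The ingredients have well-known origins. The linear equation is Lavrentiev's regularization \citep{lavrentiev}, and logarithmic approximation rates for a fixed kernel go back to \citet{smale}. Spending one shallow tree on each term of an expansion, and confining its parameters to short intervals, is the method of \citet{linero}. Combining a test with a lower bound on the marginal likelihood is the scheme of \citet{schwartz} and \citet{ggv}. The chi-square test is classical in signal detection \citep{baraud}, and \citet{jeong} uses it against large noise variances within an entropy argument. What makes it sufficient on its own here is that the target rate is slow.

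Section~\ref{sec:PR} recalls PR trees. Section~\ref{sec:BART} describes P-BART and states the results. Section~\ref{sec:counter} shows by counterexamples why the printed statement has to be amended, and Section~\ref{sec:concl} concludes. The complete proof is in Appendices~\ref{app:lemmas} and~\ref{app:proof}.

Throughout, $c$ and $C$ are positive constants that may change from line to line. They depend only on the data distribution, the kernel and the prior.

\section{Probabilistic regression (PR) trees}\label{sec:PR}

\subsection{Model}

Let $Q=[0,1]^p$. We observe $n$ independent copies $(X^{(i)},Y^{(i)})$ of a pair $(X,Y)$ with
\[
Y=f_0(X)+\varepsilon_Y,\qquad \varepsilon_Y\sim\mathcal N(0,\tilde\sigma^2)\ \text{ independent of } X .
\]

\begin{assumption}\label{ass:X}
The law $\mu$ of $X$ is carried by $Q$ and has a bounded density.
\end{assumption}

A tree consists of a binary shape, a splitting variable $j$ and a split location $z$ at each internal node, and a weight $\gamma_k$ at each leaf. A node sends $u\in\R^p$ to the left if $u_j\le z$ and to the right otherwise, so the leaves define a partition $(\mathcal R_k)$ of $\R^p$. Given a probability density $\phi$ on $\R^p$, the associated PR tree is the function
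\[
x\mapsto\sum_k\gamma_k\Psi(x;\mathcal R_k),\qquad \Psi(x;\mathcal R)=\int_{\mathcal R}\phi(u-x)\,du .
\]
The functions $\Psi(\cdot;\mathcal R_k)$ are nonnegative and sum to one. The bandwidths are fixed and absorbed into $\phi$, which is the function written $\phi_{\boldsymbol\sigma}$ in \cite{source}.

\subsection{Regularity assumptions}

\paragraph{Notations} We write $\|\cdot\|_q$ for the norm of $L^q(\R^p)$ and $\hat g(\omega)=\int e^{-i\omega\cdot x}g(x)\,dx$. The Sobolev space $H^s(\R^p)$ consists of the $F\in L^2(\R^p)$ with $\int(1+|\omega|^2)^s|\hat F|^2<\infty$. Functions in $L^2(Q)$ are extended by zero. An \emph{orthant} is a product of $p$ half-lines, each equal to $(-\infty,0]$ or $(0,\infty)$.

\begin{assumption}\label{ass:f}
For some $s>0$, $f_0$ is the restriction to $Q$ of a function $F\in H^s(\R^p)$.
\end{assumption}

\begin{assumption}\label{ass:phi}
For some $r_\phi>0$, the kernel satisfies
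\begin{align}
\phi(v)&\le C|v|^{-1-p/2} &&\text{for } |v|\ge1,\label{eq:decay}\\
\|\phi(\cdot+z)-\phi\|_1&\le C|z|^{1/2} &&\text{for } z\in\R^p,\label{eq:shift}\\
|\hat\phi(\omega)|&\ge c\exp(-C|\omega|^{sr_\phi/2}) &&\text{for } \omega\in\R^p.\label{eq:fourier}
\end{align}
\end{assumption}

Both assumptions follow from those of \cite{source}, where $s\in(1,2)$. Assumption~3 there gives \eqref{eq:decay}, and gives \eqref{eq:shift} through the Besov inclusion $B^1_{1,\infty}\subset B^{1/2}_{1,\infty}$. Condition A5.5 there, for small $\varepsilon$ and with $\lambda=\varepsilon^{-2/s}$, reads $\inf_{|\omega|\le\lambda}|\hat\phi(\omega)|\ge\lambda^{p/2}\exp(-\lambda^{sr_\phi/2})$. This gives \eqref{eq:fourier} with the same $r_\phi$.

\section{Probabilistic Bayesian additive regression trees}\label{sec:BART}

\subsection{Prior distributions}

Under the prior $\pi$, the function $f$ is a sum of $T$ PR trees. The trees are drawn independently from a common law, independently of $T$. Given the shape of a tree, its splitting variables, split locations and weights are independent.

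\begin{assumption}\label{ass:prior}
The prior satisfies the following conditions.
\begin{enumerate}
\item[A\ref{ass:prior}.1] $\pi(T=m)\ge ce^{-Cm}$ for all $m\ge1$.
\item[A\ref{ass:prior}.2] A tree has depth $p$ with positive probability, and splitting variables are uniform on $\{1,\dots,p\}$.
\item[A\ref{ass:prior}.3] The weights have a density at least $ce^{-C\gamma^2}$ on $\R$.
\item[A\ref{ass:prior}.4] Either (a) the split locations are uniform on $[0,1]$ and $\phi$ is even, or (b) the split locations have a density at least $ce^{-Cz^2}$ on $\R$.
\end{enumerate}
\end{assumption}

The first three conditions follow from Assumption~5 of \cite{source}. They require no upper bound on any tail, and they allow Gaussian weights. Case (a) keeps the split prior of \cite{source} unchanged and includes the Gaussian kernel used there. Case (b) allows every kernel satisfying Assumption~\ref{ass:phi}.

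\subsection{Posterior distribution}

The noise variance is fixed, as in \cite{linero} and in the consistency proof of \cite{source}. Let $L_f$ be the likelihood ratio of $f$ to $f_0$. For $\eta\in(0,1]$, set
\[
\Pi_{n,\eta}(G)=\frac{\int_G L_f^\eta\,\pi(df)}{\int L_f^\eta\,\pi(df)} .
\]
The ordinary posterior is $\Pi_n=\Pi_{n,1}$, and $\eta<1$ gives the fractional posteriors. Errors are measured by $\|g\|_n^2=n^{-1}\sum_i g(X^{(i)})^2$.

\subsection{Consistency}

Set
\[
\rho_n=(\log n)^{-1/r_\phi},\qquad \varepsilon_n=(\log\log n)^{-1/r_\phi}.
\]
The second sequence is the one defined in Proposition~4 of \cite{source} and used in its Theorem~4. We begin with an approximation result and the prior concentration that follows from it. Both are proved in Appendix~\ref{app:proof}.

\begin{proposition}\label{prop:approx}
Suppose that Assumptions~\ref{ass:f} and~\ref{ass:phi} hold, and let $O$ be an orthant. For all large $n$, there is a function
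\[
f_n=\sum_{j=1}^m a_j\Psi(\cdot;t_j+O),\qquad\text{with } m,\ |a_j|,\ |t_j|_\infty\le n^{1/4},
\]
such that $\|f_n-f_0\|_{L^2(Q)}=o(\rho_n^2)$. If $\phi$ is even, all the corners $t_j$ can be taken in $Q$.
\end{proposition}

\begin{proposition}\label{prop:mass}
Suppose that Assumptions~\ref{ass:f}--\ref{ass:prior} hold. There is a sequence $\delta_n=o(\rho_n^2)$ such that, for all large $n$,
\[
\pi\big(\|f-f_0\|_{L^2(Q)}\le\delta_n\big)\ge\exp(-Cn^{3/4}).
\]
\end{proposition}

By Lemma~\ref{lem:test}, this lower bound is all that we need to know about the prior.

\begin{theorem}\label{th:main}
Suppose that Assumptions~\ref{ass:X}--\ref{ass:prior} hold. For every $\eta\in(0,1]$ and every $M>0$,
\[
\Pi_{n,\eta}\big(\|f-f_0\|_n\ge M\rho_n\big)\to0\quad\text{in probability as } n\to\infty .
\]
In particular, since $\rho_n=o(\varepsilon_n^2)$,
\begin{equation}\label{eq:source}
\Pi_n\big(\|f-f_0\|_n\ge M\varepsilon_n^2\big)\to0\quad\text{in probability as } n\to\infty .
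\end{equation}
\end{theorem}

Statement \eqref{eq:source} is the conclusion of Theorem~4 of \cite{source}, including its squared radius. Assumption~4 of that paper, on the leaves of a single growing tree, is not needed.

Two of our conditions are absent from the printed statement: the bounded density of $X$, and the requirement that splits may leave the cube when $\phi$ is not even. The original argument relies on both. It passes from prior mass in the Lebesgue $L^2$ norm to the likelihood, which requires comparing $\mu$ with Lebesgue measure. It also places splits throughout a cube whose side tends to infinity, for every kernel, although the stated prior confines them to $[0,1]$. Case (a) shows that such splits are unnecessary for even kernels.

\section{Counterexamples}\label{sec:counter}

We show that \eqref{eq:source} is false if either of these two conditions is omitted, and that $\varepsilon_n$ cannot be an arbitrary sequence. In this section, $\pi$ is any prior satisfying Assumption~5 of \cite{source}, and $\tilde\sigma=1$. The proof of Theorem~\ref{th:main} does not use these examples.

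\paragraph{Split locations}
Let $p=1$, let $X$ be uniform, and let $\phi(v)=e^{-v-1}\ind_{v\ge-1}$. This density has bounded variation, decays exponentially, and satisfies $|\hat\phi(\omega)|=(1+\omega^2)^{-1/2}$. It therefore meets all the kernel conditions of \cite{source}. For $x,z\in[0,1]$, we have $\Psi(x;(z,\infty))=e^{x-z-1}$. With splits in $[0,1]$, every sum of PR trees thus lies in the span of $1$ and $e^x$. By the law of large numbers for the Gram matrix of $1,e^x,x$, the empirical distance from $f_0(x)=x$ to this span has a positive limit. The posterior is not consistent.

\paragraph{Design}
Take $\phi$ Gaussian. Suppose that $X$ takes its values in disjoint sets $U_j$ and that $f_0=\theta_j$ on $U_j$, where the $\theta_j$ are independent standard normal variables. Let $U_j$ contain $n_j$ design points, let $D$ be the number of $j$ with $n_j\ge1$, and let $f$ be a draw from $\Pi_n$. If $\bar f_j$ is the mean of $f$ over the design points in $U_j$, then $n\|f-f_0\|_n^2\ge\sum_j n_j(\theta_j-\bar f_j)^2$. Given the data and $f$, the $D$ variables $\sqrt{n_j}(\theta_j-\bar f_j)$ are independent and normal, with variances $n_j/(n_j+1)\ge1/2$. Markov's inequality and the Gaussian integral \eqref{eq:gauss} below give, for $r,\tau>0$,
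\begin{equation}\label{eq:lower}
\Prob\big(\|f-f_0\|_n\le r\mid\text{data},f\big)\le e^{\tau nr^2}(1+\tau)^{-D/2}.
\end{equation}

Now let $p=4$ and $s\in(1,2)$. Shrinking the support of a smooth bump by a factor $\zeta\le1$ gives it an $H^s$ norm of order at most $\zeta^{2-s}$. We can thus choose bumps $b_j$ with disjoint supports in $Q$, with $\|b_j\|_{H^s}\le2^{-j}$, and with $b_j=1$ on a ball $U_j$. Then $f_0=\sum_j\theta_jb_j$ belongs to $H^s$ almost surely.

Write $\ell=\log\log\log$. For $j\ge16$, let $X$ be uniform on $U_j$ with probability $q_j$ proportional to $1/\ell(j)-1/\ell(j+1)$. This design has an unbounded density. Since $jq_j\to0$, for large $n$ we have
\[
\E D\ge\sum_{j>n}(1-e^{-nq_j})\ge\frac n2\sum_{j>n}q_j\ge\frac{cn}{\ell(n)} .
\]
The events $\{n_j\ge1\}$ are negatively correlated, so $\operatorname{Var}D\le\E D$. Hence $D/(n\varepsilon_n^2)\to\infty$ in probability, and the bound \eqref{eq:lower} with $r=\varepsilon_n$ and $\tau=1$ tends to zero in probability. By Fatou's lemma, for almost every $(\theta_j)$, statement \eqref{eq:source} fails for every $M$.

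\paragraph{Rate}
The printed statement mentions the conditions $\varepsilon_n\to0$ and $n\varepsilon_n^2\to\infty$. These alone do not suffice. Take $X$ uniform, $f_0=\theta_1$ on $U_1=Q$, and replace $\varepsilon_n$ by $n^{-1/3}$. The bound \eqref{eq:lower} with $D=1$, $r=n^{-3/5}$ and $\tau=n^{1/5}$ tends to zero, while $Mn^{-2/3}\le r$ for large $n$. So \eqref{eq:source} fails for almost every $\theta_1$.

\section{Conclusion}\label{sec:concl}

The consistency of P-BART follows from a linear equation, an expansion in orthants and a chi-square test. The argument uses only lower bounds on the prior and treats all $\eta\in(0,1]$ together. Its cost is a square root: an approximation error of order $\rho_n^2$ yields the contraction rate $\rho_n$. We do not claim that this rate is optimal, or that our two amendments are the weakest possible. A natural next step is to allow a prior on the noise variance, as the P-BART sampler does, which would require a different test.

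\appendix

\section{Technical lemmas}\label{app:lemmas}

\subsection{Lemma about deconvolution}

Define the smoothing operator $S$ on $L^2(\R^p)$ by $Sg(x)=\int g(u)\phi(u-x)\,du$, so that $S\ind_{\mathcal R}=\Psi(\cdot;\mathcal R)$. Its adjoint is $S^*g=\phi*g$, and both have norm at most one by Young's inequality.

\begin{lemma}\label{lem:deconv}
Suppose that Assumptions~\ref{ass:f} and~\ref{ass:phi} hold. For an integer $N$, let $J=Q$ if $\phi$ is even and $J=[-N^2,N^2]^p$ otherwise. For all large $N$, there is a function $g$ vanishing outside $J$ such that
\[
\|g\|_2\le N,\qquad \|f_0-Sg\|_{L^2(Q)}=o\big((\log N)^{-2/r_\phi}\big).
\]
\end{lemma}

\begin{proof}
Suppose first that $\phi$ is even. Then $\hat\phi$ is real and continuous, equals $1$ at the origin, and never vanishes by \eqref{eq:fourier}. So $\hat\phi>0$, and $u\mapsto(Su)|_Q$ is a nonnegative self-adjoint operator on $L^2(Q)$. We can therefore solve
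\[
u+NSu=f_0\ \text{ on } Q,\qquad u\in L^2(Q).
\]
Put $g=Nu$, so that $f_0-Sg=u$ on $Q$, and put $w=1+N\hat\phi\ge1$. Multiply the equation by $u$ and integrate. Since $u$ vanishes outside $Q$, Plancherel's identity and the Cauchy--Schwarz inequality give
\[
\int w|\hat u|^2=\int\hat F\,\overline{\hat u}\le\Big(\int w|\hat u|^2\Big)^{1/2}\Big(\int\frac{|\hat F|^2}{w}\Big)^{1/2}.
\]
By \eqref{eq:fourier}, we have $w(\omega)\ge c\sqrt N$ for $|\omega|\le\lambda:=(c_0\log N)^{2/(sr_\phi)}$, if the constant $c_0>0$ is small enough. Hence
\[
\int|\hat u|^2\le\int\frac{|\hat F|^2}{w}\le\frac{C}{\sqrt N}+\lambda^{-2s}\int_{|\omega|>\lambda}|\omega|^{2s}|\hat F|^2=o\big((\log N)^{-4/r_\phi}\big).
\]
This is the error bound. It also gives $\|u\|_2\le1$, and so $\|g\|_2\le N$, for large $N$.

For general $\phi$, the operator $SS^*$ is convolution with an even probability density. Its Fourier transform $|\hat\phi|^2$ again satisfies \eqref{eq:fourier}, which is the only part of Assumption~\ref{ass:phi} used above. So there is $g_0\in L^2(Q)$, with $\|g_0\|_1\le\|g_0\|_2\le N$, such that $S(\phi*g_0)$ approximates $f_0$ with the required accuracy. Take $g=\ind_J\cdot(\phi*g_0)$. Then $\|g\|_2\le N$. Points outside $J$ are at distance at least $N^2-1$ from $Q$, so Young's inequality and \eqref{eq:decay} give
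\[
\|Sg-S(\phi*g_0)\|_2\le\|g-\phi*g_0\|_2\le\|g_0\|_1\,\big\|\phi\,\ind_{|v|\ge N^2-1}\big\|_2\le C/N.\qedhere
\]
\end{proof}

\subsection{Lemma about contraction from prior mass alone}

We use the elementary identity, valid for $\xi\sim\mathcal N(0,1)$, $a\in\R$ and $\tau>0$,
\begin{equation}\label{eq:gauss}
\E\,e^{-\tau(\xi+a)^2/2}=(1+\tau)^{-1/2}\exp\Big(-\frac{\tau a^2}{2(1+\tau)}\Big).
\end{equation}

\begin{lemma}\label{lem:test}
Let $\pi$ be any prior on regression functions and $\mu$ any design law. Let $r_n>0$ satisfy $r_n\to0$ and $nr_n^4\to\infty$. Suppose that, for some $\delta_n=o(r_n^2)$, the ball $B_n=\{f:\|f-f_0\|_{L^2(\mu)}\le\delta_n\}$ satisfies $-\log\pi(B_n)=o(nr_n^4)$. Then $\E\,\Pi_{n,\eta}(\|f-f_0\|_n\ge r_n)\to0$ for every $\eta\in(0,1]$.
\end{lemma}

\begin{proof}
By rescaling, we may assume that $\tilde\sigma=1$. Let $e_i=Y^{(i)}-f_0(X^{(i)})$, so that
\[
\log L_f=\sum_{i=1}^n e_i\,(f-f_0)(X^{(i)})-\frac n2\|f-f_0\|_n^2 .
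\]

\noindent\textbf{Step 1: the denominator.} Let $Z=\int L_f^\eta\,\pi(df)$. By Jensen's inequality,
\[
-\log Z\le-\log\pi(B_n)+\int|\log L_f|\,\pi(df\mid B_n).
\]
For $f\in B_n$, we have $\E|\log L_f|\le\sqrt n\,\delta_n+n\delta_n^2/2=o(nr_n^4)$. The right-hand side above is thus nonnegative with mean $o(nr_n^4)$. By Markov's inequality, the event $A_1=\{Z\ge e^{-\eta nr_n^4/128}\}$ has probability tending to one.

\medskip
\noindent\textbf{Step 2: the numerator.} Let $\tau=r_n^2/4$, which is at most $1$ for large $n$, and let $A_2=\{\sum_ie_i^2\le n(1+\tau)\}$. Chebyshev's inequality gives $\Prob(A_2^c)\le2/(n\tau^2)\to0$.

Condition on the design and fix $f$ with $\|f-f_0\|_n^2\ge r_n^2=4\tau$. Under the law $\Prob_f$ with regression function $f$, the $e_i$ are independent normal variables with means $(f-f_0)(X^{(i)})$ and variance one. Markov's inequality for $\exp(-\tau\sum_ie_i^2/2)$ and \eqref{eq:gauss} give
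\[
\E[L_f\ind_{A_2}]=\Prob_f(A_2)\le\exp\Big(\frac n2\Big[\tau(1+\tau)-\log(1+\tau)-\frac{4\tau^2}{1+\tau}\Big]\Big)\le e^{-n\tau^2/4}=e^{-nr_n^4/64},
\]
where we used $\log(1+\tau)\ge\tau-\tau^2/2$ and $1+\tau\le2$. By concavity, $\E[L_f^\eta\ind_{A_2}]\le e^{-\eta nr_n^4/64}$. Integrating over these $f$ with respect to $\pi$, and then over the design, we obtain
\[
\E\,\Pi_{n,\eta}(\|f-f_0\|_n\ge r_n)\le\Prob(A_1^c)+\Prob(A_2^c)+e^{-\eta nr_n^4/128}\to0.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{th:main}}\label{app:proof}

\subsection{Proof of Proposition~\ref{prop:approx}}

Take $g$ and $J$ from Lemma~\ref{lem:deconv} with $N=\lfloor n^{1/(25p)}\rfloor$, so that $\|f_0-Sg\|_{L^2(Q)}=o(\rho_n^2)$. Let $h=N^{-4}$, and let $P$ be the orthogonal projection that averages a function over each cube of the grid $h\mathbb Z^p$. For $v\in L^2(\R^p)$,
\[
|v(x)-Pv(x)|\le h^{-p}\int_{[-h,h]^p}|v(x+z)-v(x)|\,dz .
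\]
If $v=\phi*\psi$, then $\|v(\cdot+z)-v\|_2\le C|z|^{1/2}\|\psi\|_2$ by \eqref{eq:shift} and Young's inequality. So $(I-P)S^*$ has norm at most $Ch^{1/2}$, and so does its adjoint $S(I-P)$. The function $f_n=SPg$ therefore satisfies
\[
\|f_n-Sg\|_2\le Ch^{1/2}N=C/N=o(\rho_n^2).
\]

It remains to write $f_n$ in the required form. The set $J$ consists of at most $(2N^6)^p$ grid cubes, and $|Pg|\le h^{-p/2}\|g\|_2\le N^{2p+1}$. In each coordinate,
\[
\ind_{(a,b]}=\ind_{(a,\infty)}-\ind_{(b,\infty)}=\ind_{(-\infty,b]}-\ind_{(-\infty,a]} .
\]
Taking products, the indicator of a grid cube is a signed sum of the $2^p$ functions $\ind_{t+O}$, where $t$ runs over its vertices. Hence $f_n=\sum_{j=1}^ma_j\Psi(\cdot;t_j+O)$ with $m\le4^pN^{6p}$, $|a_j|\le N^{2p+1}$ and $t_j\in J$. By the choice of $N$, the quantities $m$, $|a_j|$ and $|t_j|_\infty$ are at most $n^{1/4}$ for large $n$.\qed

\subsection{Proof of Proposition~\ref{prop:mass}}

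By A\ref{ass:prior}.2, some shape of depth $p$ has positive prior probability. Mark one of its leaves at depth $p$. If the nodes leading to this leaf split on the variables $1,\dots,p$ in turn, at locations $z=(z_1,\dots,z_p)$, then its region is $z+O$ for a fixed orthant $O$. Apply Proposition~\ref{prop:approx} to this orthant.

Consider the event that $T=m$ and that, for each $j\le m$, the $j$th tree has:
\begin{itemize}
\item this shape, with these splitting variables on the marked path;
\item split locations on this path satisfying $|z-t_j|_\infty\le n^{-2}$;
\item a weight within $n^{-2}$ of $a_j$ at the marked leaf, and within $n^{-2}$ of $0$ at every other leaf.
\end{itemize}
The functions $\Psi$ of a tree sum to one, so on this event the $j$th tree is uniformly within $n^{-2}$ of $a_j\Psi(\cdot;z+O)$. By \eqref{eq:shift},
\[
|\Psi(x;z+O)-\Psi(x;t_j+O)|\le\|\phi(\cdot+z-t_j)-\phi\|_1\le C/n .
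\]
Summing over the trees gives $\|f-f_n\|_\infty\le n^{1/4}(n^{-2}+Cn^{-3/4})\le Cn^{-1/2}$. The event thus implies
\[
\|f-f_0\|_{L^2(Q)}\le\delta_n:=\|f_n-f_0\|_{L^2(Q)}+Cn^{-1/2}=o(\rho_n^2).
\]

We now bound its probability. For each tree, the shape and the splitting variables have a fixed positive probability. At most $p+2^p$ real parameters are constrained. By A\ref{ass:prior}.3 and A\ref{ass:prior}.4, each falls in its interval with probability at least $cn^{-2}e^{-C\sqrt n}$; in case (a), this uses $t_j\in Q$. Each tree therefore meets its conditions with probability at least $e^{-C\sqrt n}$. By A\ref{ass:prior}.1 and independence, the event has probability at least
\[
ce^{-Cm}e^{-Cm\sqrt n}\ge\exp(-Cn^{3/4}).
\]
This proves the proposition.\qed

\subsection{End of the proof of Theorem~\ref{th:main}}

By Assumption~\ref{ass:X}, $\|\cdot\|_{L^2(\mu)}\le C\|\cdot\|_{L^2(Q)}$. Since $n^{3/4}=o(n\rho_n^4)$, Proposition~\ref{prop:mass} verifies the hypotheses of Lemma~\ref{lem:test} with $r_n=M\rho_n$, and the theorem follows.\qed

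\end{document}
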